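# Fast-Forwarding the Cesàro Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cesàro value iteration solves the linearly discounted optimal control problem with horizon $N$ in $N$ steps. We ask whether these steps can be skipped for deterministic systems with $n$ states and integer costs bounded by $C$. We show that the $N$-th iterate and its policy can be computed exactly in time $n^{O(\log n)}\,\mathrm{poly}(\log C,\log N)$. If there is a unique optimal periodic orbit, reachable from every state, then convergence of the policy can be decided in time $n^{O(\log n)}\,\mathrm{poly}(\log C)$. Under the exponential time hypothesis, the order $\log n$ of the exponent is optimal for all three tasks. Under its strong version, no algorithm that is polynomial in the size of the system reduces the factor $N$ to $N^{1-\varepsilon}$. Behind these bounds is an unconditional structural result: in the worst case, optimal trajectories dwell on $n^{\Theta(\log n)}$ different periodic orbits.

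## I. Introduction

Mair, Schwenkel, Müller and Allgöwer [1] define an infinite-horizon value function through Cesàro means of the accumulated cost. They compute it by the Cesàro value iteration (CVI), which uses the discount factor $\frac{N-1}{N}$ in step $N$ and which goes back to [2], [3] for Markov decision processes. The $N$-th iterate is the value function of linearly discounted economic model predictive control [4], and its minimizer is the feedback of that scheme. For finite state sets, [1] proves convergence of the shifted values when the optimal periodic orbit is unique and reachable. It also observes fast convergence of the policy in an example.

Without discounting, the classic value iteration on a graph can be fast-forwarded by repeatedly squaring a min-plus matrix. The CVI applies a different operator in every step, so squaring is not available. Does one have to carry out all $N$ steps? We show that the complexity of skipping them is quasi-polynomial in the number $n$ of states. We give an algorithm whose running time is $n^{O(\log n)}$ times a polynomial in the input length, and a matching lower bound under the exponential time hypothesis (ETH). Under the assumptions of [1], the same bounds hold for deciding whether the policy converges, although the limit of the values can be computed in polynomial time.

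The closest algorithmic work is that of Chatterjee and Doyen [6]. They optimize the cost accumulated up to a random stopping time in polynomial time, provided that the support of its distribution is listed explicitly. The Cesàro cost corresponds to the uniform distribution on $N$ points, for which their method again takes $N$ steps. For stochastic systems, fast-forwarding even the classic value iteration is EXPTIME-complete [7]. For integer costs, $N$ times the $N$-th Cesàro iterate is the lowest exponent of a $q$-holonomic sequence, and is therefore eventually a quadratic quasi-polynomial [8]. That result concerns the eventual form of the iterates and not the cost of finding them. To our knowledge, neither a general algorithm polylogarithmic in $N$ and $C$ nor a lower bound has been given for the CVI.

The quantity $n^{\Theta(\log n)}$ is known as the worst-case number of breakpoints of parametric shortest paths, and it also occurs for time-dependent travel times [13]. The upper bound is due to Gusfield [9], and the lower bound to Carstensen [10] and Mulmuley and Shah [11]; see [12] for an exposition. We use both arguments. Gusfield's bound applies to walks of polynomial length, whereas our trajectories are arbitrarily long. We bridge this gap with the word-counting argument of Morse and Hedlund [14]. For the lower bound, we adapt the construction of [10], [11] so that an optimal trajectory reads the digits of the remaining time and tests one truth assignment per lap. Quasi-polynomial lower bounds from reductions of size $2^{O(\sqrt\nu)}$, for formulas with $\nu$ variables, go back at least to [16].

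*Outline:* Section II states the problem. Section III bounds the number of orbits on an optimal trajectory and derives the algorithm. Section IV contains the lower bounds, Section V treats other discount functions, and Section VI concludes. One construction is deferred to the Appendix.

*Notation:* We write $\mathbb I_{[a,b]}=[a,b]\cap\mathbb Z$, $[t]_p$ for $t$ modulo $p$, and $\#$ for cardinality. Running times count bit operations of deterministic algorithms.

## II. Problem Setup

Consider a deterministic system with a finite state set $\mathbb X$, where $n=\#\mathbb X\ge2$. Among inputs that cause the same transition, only a cheapest one matters. We therefore identify inputs with successor states and regard the system as a directed graph without parallel edges. Loops are allowed, every state has a successor, and each transition $e=(x,y)$ has a stage cost $\ell(e)\in\mathbb R$. A *minimal periodic orbit* is a simple cycle. A walk *follows* such an orbit if it runs around it, possibly ending with an incomplete lap.

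We index a trajectory $e_Ne_{N-1}\cdots e_1$ by the remaining time. Minimizing over the trajectories that start at $x$, we define
$$
W_N(x):=\min\sum_{t=1}^N t\,\ell(e_t),\qquad V_N^{\rm ces}(x):=\frac{W_N(x)}{N}. \tag{1}
$$
In this scaling, the CVI reads $W_0=0$ and
$$
W_N(x)=\min_y\ N\ell(x,y)+W_{N-1}(y). \tag{2}
$$
Let $\mathbb U_N^\star(x)$ be the set of minimizers in (2). We say that the *policy converges at $x$* if some input belongs to $\mathbb U^\star_N(x)$ for all large $N$.

Let $\ell^\star$ be the least average cost of a periodic orbit, which can be found in polynomial time [17]. Replacing $\ell$ by $\ell-\ell^\star$ gives the shifted value $\bar V_N^{\rm ces}=V_N^{\rm ces}-\frac{N+1}{2}\ell^\star$ and does not change the minimizers. By [1, Sec. V], $\bar V_N^{\rm ces}$ converges under the following assumption, which we impose only where stated.

**Assumption 1 (Unique reachable orbit).** Up to its phase, exactly one minimal periodic orbit $\Pi^\star$ has average cost $\ell^\star$. It can be reached from every state. Its period is denoted by $p^\star$.

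In all statements about algorithms, the costs are integers with $|\ell|\le C$, where $C\ge2$, and all numbers are given in binary. We study three tasks.

- **(V)** Given the system, $x$ and $N$, compute $V_N^{\rm ces}(x)$.
- **(U)** Given the system, $x$ and $N$, compute an element of $\mathbb U_N^\star(x)$.
- **(P)** Given a system satisfying Assumption 1 and a state $x$, decide whether the policy converges at $x$.

Two small examples show why knowing $\Pi^\star$ does not settle these tasks.

**Example 2.** Let three orbits of period two share a state $z$, with stage costs $(0,0)$, $(17,-19)$ and $(54,-58)$. Laps started at $z$ with $t$ steps remaining contribute $0$, $19-2t$ and $58-4t$ to (1). An optimal trajectory therefore chooses the third orbit, which is $\Pi^\star$, while $t\ge20$. It chooses the second for $10\le t\le19$ and the first for $t\le9$.

**Example 3.** Let the orbit $z_0\to z_1\to z_2\to z_0$ have stage costs $1,-2,1$. Add a state $x_0$ with $\ell(x_0,z_0)=0$ and $\ell(x_0,z_1)=1$. For $N=1,2,3,\dots$, the two expressions in (2) at $x_0$ are the $3$-periodic sequences $0,1,0,\dots$ and $1,0,0,\dots$. Assumption 1 holds, but the policy does not converge at $x_0$.

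## III. Fast-Forwarding the Iteration

We first allow arbitrary real weights $w(1),\dots,w(N)$ in place of $1,\dots,N$ in (1) and (2). Fix an order of the transitions. Among several minimizing walks of equal length, we call the lexicographically first one *canonical*. Set $L:=n^2$.

**Definition 4 (Table and regimes).** For $t\in\mathbb I_{[L,N]}$, $j\in\mathbb I_{[1,L]}$ and $x,y\in\mathbb X$, let $\omega_t(x,y,j)$ be the canonical minimizer of $\sum_{i=0}^{j-1}w(t-i)\ell(g_i)$ over the walks $g_0\cdots g_{j-1}$ from $x$ to $y$, if such walks exist. We call $\omega_t$ the *table* at time $t$. A *regime* is a maximal interval of times on which the table is constant.

The table describes only short walks. Nevertheless, it controls a canonical trajectory throughout a regime, however long the regime is.

**Lemma 5 (One orbit per regime).** Let $\omega_t=\omega$ for all $t\in\mathbb I_{[t_0,t_1]}$, where $t_0\ge L$ and $t_1-t_0\ge3L$. Let $e_{N'}\cdots e_1$, with $t_1\le N'\le N$, be the canonical optimal trajectory from some state, and let $y$ be the state in which $e_{t_1-L}$ starts. Then there is $p\le n$ such that $\omega(y,y,p)$ is a minimal periodic orbit and $e_{t_1-L}\cdots e_{t_0}$ follows it.

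*Proof.* Put $H:=t_1-t_0$ and $g_i:=e_{t_1-i}$. For $i\in\mathbb I_{[0,H]}$ and $j\in\mathbb I_{[1,L]}$, we have
$$
g_i\cdots g_{i+j-1}=\omega(x',x'',j), \tag{3}
$$
where $x'$ and $x''$ are the endpoints of this subwalk. Otherwise, substituting the right-hand side would give a cheaper trajectory, or an equally cheap and lexicographically earlier one.

Let $F_j$ be the set of words $g_i\cdots g_{i+j-1}$ with $i\in\mathbb I_{[0,H]}$, so that $F_0$ contains only the empty word. Deleting the last letter maps $F_{j+1}$ onto $F_j$. By (3), a word in $F_L$ is determined by its endpoints. Hence
$$
1=\#F_0\le\#F_1\le\dots\le\#F_L\le n^2=L,
$$
and $\#F_j=\#F_{j+1}$ for some $j<L$. For this $j$ and all $i\in\mathbb I_{[0,H]}$, the word $v_i:=g_i\cdots g_{i+j-1}$ determines $g_i\cdots g_{i+j}$. It thus determines both $g_i$ and $v_{i+1}$. Two of the words $v_0,\dots,v_L$ coincide, so by induction $g_L\cdots g_H$ has a period of at most $L$.

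Let $p$ be its least period. Then $g_L\cdots g_{L+p-1}$ is closed and equals $\omega(y,y,p)$. Suppose that $g_i$ and $g_{i'}$ start in the same state $z$, where $L\le i<i'<L+p$. Since $i'+p\le 3L\le H$, the subwalks of length $p$ beginning at $i$ and $i'$ are both closed. By (3), both equal $\omega(z,z,p)$. The $p$-periodic word is then invariant under a shift by $i'-i<p$, which contradicts the choice of $p$. Hence the orbit is minimal and $p\le n$. ∎

For constant or exponential weights, the table does not depend on $t$, and a single orbit suffices. For the Cesàro weights, we count the regimes by Gusfield's halving argument [9].

**Lemma 6 (Number of regimes).** Let $w(t)=t$. The times at which the table takes a given value form an interval, and there are at most
$$
R(n):=2n^{2\log_2n+7}
$$
regimes. For integer costs with $|\ell|\le C$, the table is constant for $t\ge Cn^4$.

*Proof.* The cost of a fixed walk is affine in $t$, so we may define $\omega_t$ for all real $t$. The set of $t$ at which one walk is preferred to another, with ties broken lexicographically, is convex. Hence every entry of the table takes each of its values on an interval, and so does the table.

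Let $\varphi(j)$ be the largest number of values taken by an entry of length at most $j$. Then $\varphi(1)=1$. An entry of length $j'\in\mathbb I_{[j+1,2j]}$ satisfies
$$
\omega_t(x,y,j')=\omega_t(x,z,j)\,\omega_{t-j}(z,y,j'-j) \tag{4}
$$
for some state $z$. For fixed $z$, the right-hand side takes at most $2\varphi(j)$ values as $t$ increases. Thus $\varphi(2j)\le2n\varphi(j)$, and
$$
\varphi(L)\le(2n)^{2\log_2n+1}=2n^{2\log_2n+3}.
$$
The table has at most $n^4$ entries, which gives the bound $R(n)$.

For integer costs, the cost difference of two walks of length $j\le L$ is $at+b$ with $a\in\mathbb Z$ and $|b|\le Cj(j-1)<Cn^4$. Its sign is constant for $t\ge Cn^4$. ∎

**Theorem 7 (Structure of optimal trajectories).** For all real stage costs, all $N$ and all $x$, some optimal trajectory in (1) consists of at most $R(n)$ segments that each follow a minimal periodic orbit, and at most $4n^2R(n)$ further transitions.

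*Proof.* Take the canonical trajectory. By Lemma 5, each regime contributes either at most $3L$ transitions, or one segment and $L$ transitions. Fewer than $L$ transitions have a remaining time below $L$. The claim follows from Lemma 6. ∎

Neither bound depends on the horizon or on the costs. The same structure allows us to cross each regime in a single jump.

**Theorem 8 (Fast-forwarding).** The values $V_N^{\rm ces}(x)$ and the sets $\mathbb U_N^\star(x)$ can be computed in time
$$
\min\{R(n),\,C\}\cdot\mathrm{poly}(n,\log C,\log N).
$$

*Proof.* For $N<L$, use (2). Otherwise, compute $W_{L-1}$ by (2) and process the regimes in increasing order. Suppose that a regime begins at $t_0$ and that $W_{t_0-1}$ is known. A table can be computed in polynomial time by dynamic programming. By the interval property in Lemma 6, the end $t_1$ of the regime can therefore be found by bisection.

If $t_1-t_0<3L$, obtain $W_{t_1}$ from (2). Otherwise, consider each state $y$ and each $p\le n$ for which $\omega_{t_0}(y,y,p)$ exists. Compute the cost of repeating this closed walk during the times $t_1-L,\dots,t_0$, which is a sum of $p$ arithmetic progressions, and add $W_{t_0-1}$ at the state reached. Let $\hat W(y)$ be the least result over $p$, with $\min\emptyset=\infty$. Starting from $\hat W$, apply (2) at the $L$ times $t_1-L+1,\dots,t_1$.

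Every finite value obtained is the cost of a trajectory of length $t_1$, so the result is at least $W_{t_1}$. By Lemma 5 with $N'=t_1$, it is also at most $W_{t_1}$.

Each regime thus takes polynomial time, and by Lemma 6 there are at most $\min\{R(n),Cn^4\}$ regimes. Finally, $\mathbb U_N^\star(x)$ is read off from (2) after computing $W_{N-1}$. ∎

The last regime determines the long-run behavior of the policy.

**Theorem 9 (Convergence of the policy).** Let Assumption 1 hold, with integer costs $|\ell|\le C$. There is an absolute constant $c$ such that $\mathbb U^\star_{N+p^\star}(x)=\mathbb U^\star_N(x)$ for all $x$ and all $N\ge(Cn)^c$. Task (P) can be solved in time $n^{O(\log n)}\,\mathrm{poly}(\log C)$.

*Proof.* Put $t_0:=Cn^4$ and let $N\ge t_0+3L$. A *candidate* from $x$ consists of a walk of length $L$ from $x$ and a minimal orbit through its endpoint. The associated trajectory takes this walk, follows the orbit during the times $N-L,\dots,t_0$, and then continues optimally. The list of candidates does not depend on $N$. By Lemmas 5 and 6, $W_N(x)$ is the least cost of a candidate.

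If the orbit has stage costs $\ell_0,\dots,\ell_{p-1}$, then the middle part costs
$$
\sum_{i=0}^{p-1}\ell_i\Big(s_i(N-L-i)-\tfrac p2s_i(s_i-1)\Big),\qquad s_i:=\Big\lfloor\frac{N-L-i-t_0}{p}\Big\rfloor+1 .
$$
On each residue class of $N$ modulo $p$, the state reached is fixed. The cost of the candidate is therefore a polynomial in $N$ of degree at most two on that class. Its coefficients lie in $\frac1{2p}\mathbb Z$ and have magnitude $(Cn)^{O(1)}$, and the coefficient of $N^2$ is half the average cost of the orbit. These properties persist when we replace $N$ by $N-1$ and add $N\ell(x,y)$, as in (2).

A nonzero coefficient of the difference of two such polynomials has magnitude at least $1/(2n^2)$. Hence all differences have constant sign for $N\ge(Cn)^c$, with a suitable absolute constant $c$. Since $L\ge n$, every state has a candidate with orbit $\Pi^\star$. For these $N$, it beats all candidates with other orbits, whose coefficient of $N^2$ is larger. All remaining comparisons in (2) depend only on $[N]_{p^\star}$, which proves the first claim.

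Since $p^\star\le n$, the policy converges at $x$ if and only if $n$ consecutive sets $\mathbb U_N^\star(x)$ beyond this threshold have a common element. Theorem 8 computes these sets. ∎

**Remark 10.** Under the assumptions of Theorem 9, the limit of the values is easy to compute. Fix a state $z$ on $\Pi^\star$, and let $\delta(x)$ be the shortest-path distance from $x$ to $z$ for the cost $\ell-\ell^\star$. The shifted cost accumulated from $x$ to a state $y$ is at least $\delta(x)-\delta(y)$. Equality holds along a shortest path to $z$ that is continued on $\Pi^\star$. By the preceding proof, some optimal trajectory follows $\Pi^\star$ for all but boundedly many steps. Averaging the accumulated costs gives the usual bias formula
$$
\lim_{N\to\infty}\bar V_N^{\rm ces}(x)=\delta(x)-\frac1{p^\star}\sum_{y\text{ on }\Pi^\star}\delta(y),
$$
which can be evaluated in polynomial time.

## IV. Lower Bounds

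A *network* of length $\Lambda$ is a directed graph with layers $0,\dots,\Lambda$. Each edge leads from one layer to the next and has a weight $at+b$ with $a,b\in\mathbb Z$, where $t$ is a parameter. The vertices of the first and last layer are called *entries* and *exits*. A *path* leads from an entry to an exit, and its *slope* is the coefficient of $t$ in its total weight.

For integers $k,M\ge1$, put $q:=2^k$ and $T:=Mq^k=M2^{k^2}$. For $t\in\mathbb I_{[0,T-1]}$, let $d_1,\dots,d_k$ be the base-$q$ digits of $\lfloor t/M\rfloor$, starting with the least significant one. The following variant of the construction in [10], [11] is proved in the Appendix.

**Lemma 11 (Reading a digit).** For every $i\in\mathbb I_{[1,k]}$, there is a network $D_i$ with one entry and exits $0,\dots,q-1$ that has the following properties.

1. For each $t\in\mathbb I_{[0,T-1]}$, the cheapest path is unique, depends only on $\lfloor t/M\rfloor$, and ends at $d_i$.
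2. The underlying graph does not depend on $M$. It has length $4\cdot5^{k-i}-1$ and at most $kq$ vertices per layer.
3. The coefficients have $O(k\log T)$ bits, and $D_i$ can be constructed in time polynomial in its size.

### A. From networks to systems

Let $G$ be a network of length $\Lambda$ with one entry, one exit and at least one path. Delete all vertices that lie on no path, and choose an integer $A>(T+1)\sum(|a|+|b|)$, where the sum runs over all edges. Add a *bypass*: a new path with its own interior vertices, whose first edge has weight $A(2T-1-2t)$ and whose other edges have weight zero.

Next, replace each edge of weight $at+b$ that leaves layer $j$ by two consecutive transitions through a new state, with stage costs
$$
(2j+1)a+b\qquad\text{and}\qquad-2ja-b. \tag{5}
$$
We call the result the *track* of $G$. Each path becomes a *lap* of $p:=2\Lambda$ transitions.

**Lemma 12 (Cost of a lap).** A lap started with $t\ge p-1$ steps remaining contributes to (1) the weight of its path at parameter $t$. Its stage costs sum to the slope of the path. The bypass has strictly the smallest slope. It is not cheapest for any $t\in\mathbb I_{[0,T-1]}$, and it is the unique cheapest path for $t\ge T$.

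*Proof.* The two costs in (5) sum to $a$. They are weighted by $t-2j$ and $t-2j-1$, and hence contribute $(t-2j)a+2ja+b=at+b$. If $t=p-1$, the last transition of the lap is missing, but its weight would be zero.

Every path other than the bypass has slope in $(-A,A)$ and, for $0\le t\le T$, weight in $(-A,A)$. The bypass has slope $-2A$, and its weight is at least $A$ for $t\le T-1$. For $t\ge T$, its weight is $-A-2A(t-T)$, whereas every other path weighs more than $-A-A(t-T)$. ∎

We first use tracks to show that the order of $R(n)$ in Theorem 7 is correct, up to the constant in the exponent.

**Theorem 13 (Cascade of orbits).** For all $k,m\ge1$, there is a strongly connected system that satisfies Assumption 1, has $n\le2^{O(k)}$ states independently of $m$, and has the following property. For all sufficiently large $N$ and all $x$, every optimal trajectory completes $m$ consecutive laps on each of $2^{k^2}=n^{\Omega(\log n)}$ distinct minimal periodic orbits.

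*Proof.* Connect $D_1,\dots,D_k$ in series, merging the exits of each into one vertex by a layer of zero-weight edges. The lap length $p$ does not depend on $M$, so we may choose $M:=(m+1)p$. Form the track, and identify its entry and exit to a state $z$. This system is strongly connected and has at most $2^{O(k)}$ states. Its minimal orbits are the laps, and by Lemma 12 the bypass is the only optimal one.

All trajectories from $x$ visit $z$ at the same times, which are $p$ steps apart. Hence an optimal trajectory chooses a cheapest path in each complete lap. Let $N\ge T+p$. For each $s\in\mathbb I_{[0,q^k-1]}$, at least $m$ consecutive complete laps start at times $t$ with $\lfloor t/M\rfloor=s$. By Lemmas 11 and 12, they all use the same path. This path passes through the exits given by the digits of $s$, so different values of $s$ give different orbits. ∎

Since $m$ is arbitrary, these orbits cannot be absorbed into the further transitions of Theorem 7. They occur during the last $T$ steps, so there is no conflict with the turnpike property in [4]. We now show that they can nevertheless decide the first input at arbitrarily long horizons.

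### B. Hardness

**Lemma 14 (Counting by the CVI).** Let $\Phi$ be a formula in conjunctive normal form with $k^2-1$ variables, $k^{O(1)}$ literal occurrences and $\#\Phi$ satisfying assignments. In time $2^{O(k)}$, one can construct a system satisfying Assumption 1, two states $z_0,z_1$ and an integer $p\le n$ such that $n=2^{\Theta(k)}$, $\log C=O(k^3)$ and
$$
W_N(z_1)-W_N(z_0)=2(-1)^{\lfloor N/p\rfloor}\,\#\Phi\qquad\text{for all }N\ge T=p2^{k^2}. \tag{6}
$$

*Proof.* For $s\in\mathbb I_{[0,q^k-1]}$, put $\chi(s)=1$ if $s$ is odd and its other $k^2-1$ bits satisfy $\Phi$, and $\chi(s)=0$ otherwise. Thus $\chi$ is given by $\Phi$ with one additional unit clause. It can be evaluated by scanning the literal occurrences with two bits of memory. One bit records whether all earlier clauses are satisfied, and the other whether the current clause is.

We build a network with one stage for each literal occurrence. If the variable of the literal is a bit of the digit $d_i$, the stage contains four copies of $D_i$, one for each memory value, with all weights multiplied by $3$. From exit $d$ of each copy, a zero-weight edge leads to the vertex of the updated memory value. These four vertices are the entries of the next stage. The only entry of the whole network is the vertex of the initial memory value. After the last stage, a final layer of edges leads to a single exit.

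In the network $G_0$, all final edges have weight $0$. In $G_1$, those leaving an accepting memory value have weight $-2$ instead. The lap length $p$ does not depend on $M$, and we choose $M:=p$.

Let $t\in\mathbb I_{[0,T-1]}$. By Lemma 11, the path that is cheapest in every copy it meets evaluates $\chi(\lfloor t/p\rfloor)$ correctly. The copies within a stage have the same minimum, so every other path is more expensive by at least $3$ before the final layer. The least path weights therefore satisfy
$$
\min G_1=\min G_0-2\chi(\lfloor t/p\rfloor). \tag{7}
$$

Form both tracks with the same $A$. Let the track of $G_0$ lead from $z_0$ to $z_1$, and that of $G_1$ from $z_1$ to $z_0$. The system is strongly connected, and the two bypasses form its only optimal minimal orbit. Lemma 11 gives the bounds on $n$, on $C$ and on the construction time. Here $n\ge5^{k-1}$ because the unit clause uses $D_1$.

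Compare optimal trajectories of length $N\ge T$ from $z_0$ and from $z_1$. At the remaining times $t=N,N-p,\dots,[N]_p$, they start laps on opposite tracks. The laps are optimized independently, and $s=\lfloor t/p\rfloor$ takes each of the values $\lfloor N/p\rfloor,\dots,0$ once. There are three cases.

- If $t\ge T$, both trajectories take the bypass, at equal cost.
- If $p-1\le t<T$, the one at $z_1$ saves $2\chi(s)$, by Lemma 12 and (7).
- If $t\le p-2$, the final layer is not reached, so the costs are equal. Here $s=0$ and $\chi(s)=0$.

Only odd values of $s$ give savings, and their total is $2\#\Phi$. The trajectory that starts at $z_1$ collects all of them if $\lfloor N/p\rfloor$ is odd. Otherwise, the trajectory from $z_0$ does. This proves (6). ∎

We use two standard hypotheses [15]. ETH implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. The strong version (SETH) states that for each $\varepsilon>0$ there is $r$ such that $r$-SAT cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.

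**Theorem 15 (Conditional optimality).** The following statements hold even for systems that satisfy Assumption 1 and $\log C=O(\log^3n)$.

1. Under ETH, neither (V) nor (U) can be solved in time $n^{o(\log n)}\,\mathrm{poly}(\log C)\,N^{o(1)}$, and (P) cannot be solved in time $n^{o(\log n)}\,\mathrm{poly}(\log C)$.
2. Under SETH, neither (V) nor (U) can be solved in time $\mathrm{poly}(n,\log C)\,N^{1-\varepsilon}$ for any $\varepsilon>0$.

*Proof.* Take an $r$-SAT formula with $\nu$ variables, where $r$ is fixed. After removing repeated clauses, its size is polynomial in $\nu$. Put $k:=\lceil\sqrt{\nu+1}\,\rceil$, so that $k^2=\nu+O(\sqrt\nu)$. Add unused variables and apply Lemma 14. By (6), two instances of (V) with $N=T$ determine $\#\Phi$.

For the other tasks, add a state $x_0$ with two routes of length two through new states. One leads to $z_0$ with stage costs $0,0$, and the other to $z_1$ with stage costs $1,-1$. Assumption 1 still holds. For $N\ge T+2$, the optimal cost in (1) via the second route minus that via the first is
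$$
1+2(-1)^{\lfloor(N-2)/p\rfloor}\,\#\Phi .
$$
If $\#\Phi=0$, the first route is the only optimal one for all these $N$. If $\#\Phi\ge1$, the only optimal route changes every $p$ iterations, and it is the second one at $N=T+p+2$. Hence (P) at $x_0$ decides satisfiability, and so does (U) at this horizon.

In all instances, $n=2^{\Theta(\sqrt\nu)}$ and $\log C=O(\nu^{3/2})=O(\log^3n)$. The horizons satisfy $N=2^{\nu+O(\sqrt\nu)}$. The running times in the first statement are therefore $2^{o(\nu)}$. Those in the second are $2^{(1-\varepsilon)\nu+O(\sqrt\nu)}$ for every fixed $r$. These contradict ETH and SETH, respectively. ∎

Thus, under SETH, the plain iteration (2) has the best possible exponent of $N$ among algorithms that are polynomial in the size of the system. Superpolynomially large costs are needed for this conclusion, since Theorem 8 gives polynomial time when $C=n^{O(1)}$.

## V. Discounted Cost Functionals

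In [1, Sec. IV], the Cesàro value is shown to have the same shifted limit as
$$
V_N^\beta(x):=\min\sum_{t=1}^N\beta\big(1-\tfrac tN\big)\ell(e_t)
$$
for the discount functions $\beta$ of [5]. One might hope that another choice of $\beta$ is easier to compute. Under ETH, this fails for every piecewise polynomial choice with rational data.

**Assumption 16 (Piecewise polynomial discount).** The function $\beta:[0,1]\to[0,1]$ is continuous and non-increasing. It has finitely many polynomial pieces, with rational coefficients and breakpoints. Moreover, $\beta(0)=1$, $\beta(1)=0$ and $\sigma:=-\beta'(1)>0$.

This covers the examples $1-\xi^r$, $r\in\mathbb N$, and $\min\{1,2-2\xi\}$ from [5].

**Theorem 17 (Other discounts).** Fix $\beta$ satisfying Assumption 16.

1. For all $N$ and $x$, some optimal trajectory consists of $n^{O(\log n)}$ segments that follow minimal periodic orbits and $n^{O(\log n)}$ further transitions. For integer costs, $V_N^\beta(x)$ can be computed in time $n^{O(\log n)}\,\mathrm{poly}(\log C,\log N)$.
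2. Theorem 13 holds for $V_N^\beta$, with the same systems.
3. Under ETH, $V_N^\beta(x)$ cannot be computed in time $n^{o(\log n)}\,\mathrm{poly}(\log C,\log N)$, even under Assumption 1.

*Proof.* Use the weights $w(t):=\frac N\sigma\beta(1-\frac tN)$, whose optimal cost is $\frac N\sigma V_N^\beta$. There is an integer $c_\beta\ge1$, independent of $N$, such that for all $t\in\mathbb I_{[1,N]}$,
$$
|w(t)-t|\le c_\beta t^2/N,\qquad 0\le w(t)-w(t-1)\le c_\beta. \tag{8}
$$

*1.* First let $w$ be a single polynomial of fixed degree on $\mathbb Z$. Suppose that $\mathbb Z$ is divided into $R_j$ intervals on which all table entries of length at most $j$ are constant. We may take $R_1=1$. The common refinement of this partition and its shift by $j$ has at most $2R_j$ intervals. On each of them, (4) shows that an entry of length in $\mathbb I_{[j+1,2j]}$ is the best of at most $n$ fixed walks. Subdivide wherever the sign of a pairwise cost difference changes, counting zero as a sign. These differences are polynomials of fixed degree, so $R_{2j}\le\mathrm{poly}(n)R_j$ for $j\le L$.

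After $\lceil\log_2L\rceil$ rounds, the whole table is constant on each of $n^{O(\log n)}$ intervals. For integer costs, the construction takes polynomial time per interval, because real roots of rational polynomials can be located between consecutive integers in polynomial time.

Apply this to each piece of $w$. The $O(L)$ times $t$ for which $\mathbb I_{[t-L+1,t]}$ is not contained in one piece become intervals of their own. Lemma 5 holds for arbitrary weights, so the proofs of Theorems 7 and 8 apply to this partition. The cost of a jump is now a sum of polynomial values over arithmetic progressions, which has a closed form.

*2.* The choice of the laps starting at times $t<T$ is determined by finitely many strict inequalities. By (8), they persist for large $N$.

*3.* Take the system of Lemma 14, and set $T_1:=T+2c_\beta p^2C+2$ and $N:=4c_\beta CT_1^3$. By (8), a complete lap started at time $t$ costs $w(t)$ times its slope, up to an error of at most $c_\beta p^2C$. For $t\ge T_1$, we have $w(t)\ge T_1-1>2c_\beta p^2C$. Since slopes are integers, the bypass is optimal on both tracks at these times, at equal cost.

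The laps started at times $t<T_1$ contain fewer than $T_1$ transitions in total. By (8), their total cost differs from that under the Cesàro weights by at most $c_\beta CT_1^3/N=\frac14$, whichever paths are chosen. By (6), the number $\frac N\sigma|V_N^\beta(z_1)-V_N^\beta(z_0)|$ is therefore within $\frac12$ of $2\#\Phi$. Since $\log N=O(k^3)$, the claim follows as in Theorem 15. ∎

## VI. Conclusion

On a finite deterministic system, constant or exponential weights admit optimal trajectories that follow one periodic orbit, apart from $O(n^2)$ steps. Cesàro weights can force $n^{\Omega(\log n)}$ orbits, and $n^{O(\log n)}$ always suffice. Under ETH, the same quantity describes the cost of fast-forwarding the CVI and, for a unique reachable optimal orbit, of deciding whether its policy converges.

We have not determined the best constant in the exponent. Our upper bound also relies on the finiteness of the state set, and we do not know whether a comparable bound on the number of orbits holds for piecewise affine systems with continuous states.

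## References

[1] J. Mair, L. Schwenkel, M. A. Müller, and F. Allgöwer, "The Cesàro value iteration," *IEEE Control Systems Letters*, 2025. Extended version: arXiv:2504.04889.

[2] J. Bather, "Optimal decision procedures for finite Markov chains. Part II: Communicating systems," *Advances in Applied Probability*, vol. 5, 1973.

[3] A. Hordijk and H. Tijms, "A modified form of the iterative method of dynamic programming," *Annals of Statistics*, vol. 3, 1975.

[4] L. Schwenkel, A. Hadorn, M. A. Müller, and F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation," *Automatica*, 2024. arXiv:2205.03118.

[5] L. Schwenkel, D. Briem, M. A. Müller, and F. Allgöwer, "On discount functions for economic model predictive control without terminal conditions," arXiv:2405.14361, 2024.

[6] K. Chatterjee and L. Doyen, "Graph planning with expected finite horizon," in *Proc. LICS*, 2019. arXiv:1802.03642.

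[7] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019.

[8] S. Garoufalidis, "The degree of a $q$-holonomic sequence is a quadratic quasi-polynomial," *Electronic Journal of Combinatorics*, vol. 18, 2011. arXiv:1005.4580.

[9] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. thesis, University of California, Berkeley, 1980.

[10] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan, 1983.

[11] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," *Journal of Computer and System Sciences*, vol. 63, 2001.

[12] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," in *Proc. FOCS*, 2019. arXiv:1811.05115.

[13] L. Foschini, J. Hershberger, and S. Suri, "On the complexity of time-dependent shortest paths," *Algorithmica*, vol. 68, 2014.

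[14] M. Morse and G. A. Hedlund, "Symbolic dynamics," *American Journal of Mathematics*, vol. 60, 1938.

[15] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *Journal of Computer and System Sciences*, vol. 62, 2001.

[16] N. Megiddo and U. Vishkin, "On finding a minimum dominating set in a tournament," *Theoretical Computer Science*, vol. 61, 1988.

[17] R. M. Karp, "A characterization of the minimum cycle mean in a digraph," *Discrete Mathematics*, vol. 23, 1978.

## Appendix

As in [10]–[12], the construction combines shifts between numbered vertices, quadratic weights, and reversed copies of smaller networks.

*Proof of Lemma 11.* Let $t\in\mathbb I_{[0,T-1]}$ and define
$$
h_i:=Mq^i,\quad\rho_i:=[t]_{h_i},\quad I_i:=\mathbb I_{[0,i(q-1)]},\quad B:=2k^2q^2T,\quad K:=(k+2)B .
$$
Then $\rho_k=t$, $d_i=\lfloor\rho_i/h_{i-1}\rfloor$ and $\rho_{i-1}=\rho_i-h_{i-1}d_i$. For $r\in I_k$, we have $2r\rho_i\le B$ and $h_{i-1}r^2\le B/2$.

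Subtracting a common integer, which may depend on $t$, from all path weights of a network does not affect any comparison. We call this *normalizing*. It is used only in the analysis and does not change the edges.

For $i=k,\dots,1$ and both signs, we construct networks $P_i^\pm$ with entries and exits $I_i$ that have the following properties after normalization.

- **(a)** For each $r\in I_i$, there is a *marked* path from $r$ to $r$ of weight $\pm2r\rho_i$. The path depends only on $\lfloor t/M\rfloor$.
- **(b)** Every other path has weight at least $(i+1)B$.

The network $P_k^\pm$ consists of the edges $r\to r$ with weights $\pm2rt$.

*Step 1: a network that shifts by $d_i$.* Given $P_i^\pm$, let $S_i$ be the series connection of

1. $P_i^+$, with its entries restricted to $I_{i-1}$;
2. the edges $r\to r+d$ within $I_i$, for $d\in\mathbb I_{[0,q-1]}$, with weights $h_{i-1}d(d+1)-d\ge0$;
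3. $P_i^-$.

Consider a path from $r\in I_{i-1}$ that is marked in both outer parts. Every step $d\in\mathbb I_{[0,q-1]}$ is available to it, and its weight is
$$
\psi(d):=h_{i-1}d(d+1)-d-2d\rho_i,
$$
independently of $r$. The difference $\psi(d)-\psi(d-1)=2(h_{i-1}d-\rho_i)-1$ is negative for $d\le d_i$ and positive for $d>d_i$. Hence $d_i$ is the unique minimizer of $\psi$, and $\psi(d_i)\le\psi(0)=0$. A path that is unmarked in an outer part has weight at least $(i+1)B-B\ge1$.

Normalize by subtracting $\psi(d_i)$. Then $S_i$ has exactly one path of weight $0$ from each $r\in I_{i-1}$, which we mark. It ends at $r+d_i$ and depends only on $\lfloor t/M\rfloor$. All other paths have weight at least $1$. Keeping only the entry $0$ and the exits $0,\dots,q-1$ yields a network $D_i$ with the first property of the lemma.

*Step 2: removing a digit from the remainder.* For $i\ge2$, let $P_{i-1}^\pm$ be the series connection of

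1. $P_i^\pm$, with entries and exits restricted to $I_{i-1}$;
2. the edges $r\to r$, $r\in I_{i-1}$, with weights $\pm h_{i-1}r^2$;
3. $S_i$, with all weights multiplied by $K$;
4. the edges $r\to r$, $r\in I_i$, with weights $\mp h_{i-1}r^2$;
5. a copy of the third part with all edges reversed.

We mark the paths that are marked in the first, third and fifth parts. There is exactly one from each $r\in I_{i-1}$. It moves to $r+d_i$ in the third part and returns to $r$ in the fifth. Its weight is
$$
\pm\big(2r\rho_i+h_{i-1}r^2-h_{i-1}(r+d_i)^2\big)=\pm2r\rho_{i-1}\mp h_{i-1}d_i^2 .
$$
The last term does not depend on $r$, so normalizing it away gives (a).

On any path, the second part, the fourth part and this normalization contribute three terms of magnitude at most $B/2$, at least one of which is nonnegative. Their sum is therefore at least $-B$. The third and fifth parts have nonnegative weights. Thus a path that is unmarked in the first part has weight at least $(i+1)B-B=iB$. A path that is marked there, but unmarked in the third or fifth part, has weight at least $-B-B+K=kB\ge iB$. This proves (b) for $i-1$.

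*Step 3: size.* The lengths $\Lambda_i$ of $P_i^\pm$ satisfy $\Lambda_k=1$ and $\Lambda_{i-1}=5\Lambda_i+4$. Hence $\Lambda_i=2\cdot5^{k-i}-1$, and $D_i$ has length $2\Lambda_i+1=4\cdot5^{k-i}-1$. Every layer is indexed by a subset of $I_k$ and so has at most $kq$ vertices. The parameter $M$ enters only the weights.

Newly introduced coefficients have magnitude at most $B$, and each level multiplies coefficients by at most $K$. All coefficients are therefore bounded by $BK^k$. Since $kq\le T^2$, they have $O(k\log T)$ bits. The recursion is explicit and takes time polynomial in the size of its output. ∎
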